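# Decremental Workflow Resiliency with Large Budgets

Claude

*Autonomous unpublished manuscript*

### Horn Programs, User Sampling, and Reduction to SAT

## Abstract

A workflow with $k$ steps and $n$ users is decrementally resilient if it can be completed while an adversary permanently removes up to $t$ users during its execution. Deciding this is PSPACE-complete, and the known fixed-parameter (FPT) algorithms need $t$ to be small. Fong therefore advocated static and one-shot resiliency, two weaker notions that lie in the polynomial hierarchy.

This paper shows that the comparison is reversed when $k$ is small. For arbitrary polynomial-time checkable constraints and every $t$, decremental resiliency is decided by a Horn program of size $O(k!\,n^k)$, whereas static and one-shot resiliency are coNP-hard for $k=2$. For user-independent constraints, decremental resiliency is FPT in $k$ alone. If a relative slack $\varepsilon$ in the budget and a small error probability are allowed, then for arbitrary constraints it can be decided from a random sample of users. The sample size does not depend on $n$ when $t$ is a fixed fraction of $n$. With the same slack, there is a randomized FPT reduction to SAT for every $t$. Lastly, we answer a question of Fong. With parameter $k$, static and one-shot resiliency have no FPT many-one reduction to SAT unless NP = coNP, and no FPT Turing reduction to SAT unless every problem in A[2] has one.

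## 1 Introduction

An access control policy can prevent abuse and still do damage, by leaving nobody who is allowed to do the work. The risk is acute in workflows, where constraints such as separation of duty tie the steps of a business process together. The *workflow satisfiability problem* (WSP) asks whether users can be assigned to the steps without violating the policy.

Wang and Li [19] asked whether this remains possible when up to $t$ users become unavailable. In *static* resiliency, the users disappear before the workflow starts. In *decremental* resiliency, they may disappear at any time. In *dynamic* resiliency, they may also come back. Wang and Li proved that the last two notions are PSPACE-complete. Fong [11] proved that static resiliency is $\Pi_2^p$-complete. He also introduced *one-shot* resiliency, in which the adversary strikes once at a time of its choosing, and proved it $\Sigma_3^p$-complete. He recommended concentrating on such notions, which lie low in the polynomial hierarchy.

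Progress on WSP has come from the observation that the number $k$ of steps is much smaller than the number $n$ of users [6, 19]. Crampton *et al.* [7] carried this approach over to resiliency for user-independent constraints, with parameter $k+t$. Fong objected that $t$ need not be small, since an organization may want to survive the loss of 5% of its staff. The first question of this paper is what can be done when only $k$ is small.

The second question was left open in [11]. Can static and one-shot resiliency be solved by FPT reductions to SAT? If they cannot, can some other useful notion of resiliency?

The answers point in the same direction. An adversary who may strike in every round never has to guess. It can wait until a removal is forced, and this makes it easier to analyze than an adversary who must commit in advance.

There are four contributions. Throughout, $N$ is the input size, and constraints are assumed to be checkable in polynomial time.

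1. In §3, decremental resiliency is characterized by the least model of a Horn program. It can therefore be decided in time $k!\,n^kN^{O(1)}$ for every $t$. For user-independent constraints the time is $2^{k^2+O(k\log k)}N^{O(1)}$, which removes $t$ from the parameter of [7]. An exponent of $o(k^2)$ would yield a subexponential satisfiability algorithm for all polynomial-size Boolean formulas.

2. In §4, every decrementally resilient workflow is shown to have a winning strategy of a simple form, called a *roster*. This gives an exact SAT encoding of size $\binom{t+k}{k}N^{O(1)}$.

3. In §5, the two characterizations are combined to show that a sufficiently large random sample of users tolerates a proportional share of the budget. Consider the task of distinguishing, with bounded error, "resilient for $t$" from "not resilient for $(1-\varepsilon)t$." For $t\ge1$, it takes $(kn/\varepsilon t)^{O(k)}$ evaluations of the constraints. **For Fong's 5% budget, this number is independent of the size of the organization.** For every $t$, the task reduces to one SAT instance in randomized time $(k/\varepsilon)^{O(k)}N^{O(1)}$.

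4. In §6, limiting the number of strikes is shown to destroy this tractability. With $k$ steps and $r$ strikes, resiliency is coNP-hard for all fixed $1\le r<k$. Static and one-shot resiliency are coNP-hard for $k=2$, even with a constant slack and $t\ge n/5$. Their exact versions have no FPT Turing reduction to SAT unless all of A[2] does. The last statement also holds for exact decremental resiliency, which explains the slack in the third contribution.

## 2 Background: Resiliency Games and Parameterized Complexity

### 2.1 Workflows and Resiliency

We use the model of [11, 19]. A **workflow authorization policy** is a tuple $W=(S,\preceq,U,A,C)$. Here $(S,\preceq)$ is a partially ordered set of $k\ge1$ steps, $U$ is a set of $n$ users, and $A\subseteq S\times U$ lists the authorized pairs. Each **constraint** in $C$ is a pair $(T,\Theta)$, with a scope $T\subseteq S$ and a set $\Theta$ of permitted functions $T\to U$.

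A **partial plan** is a function $\theta$ from a downward closed set of steps to $U$. It is **valid** if it uses only authorized pairs and satisfies every constraint whose scope lies in its domain. A **plan** is a partial plan with domain $S$.

A constraint is **user-independent** if $\Theta$ is closed under permutations of $U$. A **type-1 entailment constraint** requires the users of two given steps to stand in a given binary relation.

Steps and users are listed explicitly in the input. Constraints may be represented in any way that allows a **validity test**, which checks one partial plan, to run in time $N^{O(1)}$.

A **move** is a pair $(s,u)\in S\times U$. A **play** is a sequence of moves with distinct steps, every prefix of which is a valid partial plan. The empty play is $\lambda$. A play of length $k$ is **complete**.

**Definition 2.1.** The **decremental resiliency game** with budget $t$ starts from the play $\lambda$ and the set $\Delta=\emptyset$ of removed users. In each round, Player 2 may first enlarge $\Delta$, subject to $|\Delta|\le t$. This is a **strike**. Player 1 must then extend the current play to a longer play, by a move $(s,u)$ with $u\notin\Delta$. Player 1 loses if there is no such move, and wins when the play is complete. If Player 1 has a winning strategy, $W$ is **decrementally resilient** for $t$.

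Removing a user does not undo the steps that the user has performed. The game is finite, so one of the players has a winning strategy. It is convenient to allow real budgets, with $t$ meaning $\lfloor t\rfloor$. Budgets given as input are integers, and we may assume $t<n$, since otherwise Player 2 removes everyone.

Allowing at most $r$ strikes gives **$r$-shot resiliency** (cf. [20]). The case $r=1$ is one-shot resiliency, and the case $r\ge k$ is decremental resiliency. Allowing a strike only in the first round gives **static resiliency**. For $r\ge1$, decremental resiliency implies $r$-shot resiliency, which implies static resiliency.

As in [11], CRCP, ORCP and SRCP denote the decremental, one-shot and static decision problems. In §§3–5, "resilient" means decrementally resilient.

### 2.2 Reductions to SAT

An algorithm is **FPT** if it runs in time $f(k)N^{O(1)}$ for a computable function $f$. An **FPT many-one reduction to SAT** is an FPT algorithm that outputs a formula which is satisfiable exactly when the answer is yes. An **FPT Turing reduction to SAT** is an FPT algorithm with a SAT oracle. The class A[2] is a parameterized counterpart of $\Sigma_2^p$ [10]. Following de Haan and Szeider [14], we treat hardness for A[2] as evidence against reductions to SAT.

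## 3 Decremental Resiliency Revisited

### 3.1 A Horn Program

The first main result is the following.

**Theorem 3.1.** *CRCP can be decided with $O(k!\,n^k)$ validity tests and $O(k!\,n^k)$ further operations. In particular, it is in P for every fixed $k$, with arbitrary constraints and an arbitrary budget.*

Apart from the factor $k!$, which counts the orderings of the steps, this is the cost of solving WSP by exhaustive search. The $\binom nt$ possible strikes are never enumerated.

Define a program $H(W,t)$ with an atom $\mathsf{won}(\tau)$ for every play $\tau$, and an atom $\mathsf{out}(\tau,u)$ for every incomplete play $\tau$ and user $u$. The first says that Player 2 cannot afford to let $\tau$ occur. The second says that, if $\tau$ occurs, then $u$ must be removed before the next move. In the rules below, $\tau\cdot(s,u)$ ranges over plays.

- **(H1)** $\mathsf{won}(\tau)$, for every complete $\tau$.
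- **(H2)** $\mathsf{out}(\tau,u)\leftarrow\mathsf{won}(\tau\cdot(s,u))$.
- **(H3)** $\mathsf{out}(\tau\cdot(s,u),v)\leftarrow\mathsf{out}(\tau,v)$, for every incomplete $\tau\cdot(s,u)$ and every $v\in U$.
- **(H4)** $\mathsf{won}(\tau)\leftarrow$ more than $t$ of the atoms $\mathsf{out}(\tau,\cdot)$ hold, for every incomplete $\tau$.

Each rule has a single head and a monotone body. Hence the models of the program are closed under intersection, and there is a least model.

**Lemma 3.2.** *$W$ is resilient for $t$ if and only if $\mathsf{won}(\lambda)$ belongs to the least model of $H(W,t)$.*

*Proof.* Suppose the least model omits $\mathsf{won}(\lambda)$. Let $D_\tau$ be the set of users $u$ for which it contains $\mathsf{out}(\tau,u)$. Player 2 maintains the invariant that $\mathsf{won}(\tau)$ is false for the current play $\tau$. By (H1), such a play is incomplete. Player 2 sets $\Delta=D_\tau$. This set contains the previous one by (H3), and has size at most $t$ by (H4). If Player 1 replies with $(s,u)$, then $u\notin D_\tau$, so $\mathsf{won}(\tau\cdot(s,u))$ is false by (H2). The invariant is preserved, and Player 1 never completes a play.

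Conversely, fix a deterministic winning strategy of Player 2. Call a play *reachable* if it can occur against this strategy. For reachable $\tau$, let $D_\tau$ be the set of removed users after the strategy has responded to $\tau$. For unreachable incomplete $\tau$, let $D_\tau=U$. Make $\mathsf{out}(\tau,u)$ true exactly when $u\in D_\tau$, and $\mathsf{won}(\tau)$ true exactly when $\tau$ is unreachable. We check the rules.

- (H1) holds because no complete play is reachable.
- (H2) is trivial if $\tau$ is unreachable. If $\tau$ is reachable and the play $\tau\cdot(s,u)$ is not, then $u$ must have been removed.
- (H3) is trivial if $\tau\cdot(s,u)$ is unreachable. Otherwise it holds because $\Delta$ only grows.
- (H4) holds because the strategy respects the budget.

This model omits $\mathsf{won}(\lambda)$, and so the least model does too. ∎

*Proof of Theorem 3.1.* There are at most $\sum_{i=0}^k\frac{k!}{(k-i)!}n^i\le e\,k!\,n^k$ sequences of moves with distinct steps. One validity test for each finds all plays. At most $2\,k!\,n^{k-1}$ plays are incomplete. The program therefore has size $O(k!\,n^k)$, where (H4) is counted as one rule with $n$ body atoms. Forward chaining, with one counter for each instance of (H4), computes the least model in linear time, as in [9]. ∎

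**Example 3.3.** Let the users be the vertices of a graph, and let two consecutive steps require adjacent users. The program starts with $D=\emptyset$, and repeatedly adds to $D$ any vertex $v$ such that $D$ and the neighbours of $v$ together contain more than $t$ vertices. The policy is resilient exactly when $|D|$ eventually exceeds $t$. By contrast, the same policy is statically resilient exactly when the graph has no vertex cover of size at most $t$.

The program uses neither disjunction nor negation, so it needs none of the saturation machinery in the Answer Set Programming encodings of [11].

### 3.2 User-Independent Constraints

**Theorem 3.4.** *Suppose $U$ is given with a partition into $q$ classes, such that every permutation of $U$ that preserves each class also preserves validity. Then CRCP can be decided in time $(k(q+k))^kN^{O(1)}$. In particular, for user-independent constraints it can be decided in time $2^{k^2+O(k\log k)}N^{O(1)}$, for every budget.*

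*Proof.* Let $\Gamma$ be the group of these permutations. It acts on plays and on atoms, and it maps rules of $H=H(W,t)$ to rules of $H$.

Order each class. Call a play *canonical* if each user who appears for the first time is the first member of that user's class not yet used. Every $\Gamma$-orbit of plays contains exactly one canonical play, and prefixes of canonical plays are canonical. A canonical play has at most $k(q+k)$ canonical extensions by one move. Hence there are at most $2(k(q+k))^k$ canonical plays.

The *cells* of a play $\tau$ are the orbits on $U$ of the stabilizer of $\tau$. Each user of $\tau$ forms a cell, and so do the unused members of each class. Let $H'$ be the restriction of $H$ to canonical plays, with (H2) strengthened to
$$\mathsf{out}(\tau,v)\leftarrow\mathsf{won}(\tau\cdot(s,u))\qquad\text{for all $v$ in the cell of $\tau$ that contains $u$.}$$
Let $M$ and $M'$ be the least models of $H$ and $H'$. We can compute $M'$ in the stated time. It remains to show that $M$ and $M'$ agree on $\mathsf{won}(\lambda)$.

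The model $M$ is $\Gamma$-invariant. So each set $\{v:\mathsf{out}(\tau,v)\in M\}$ is a union of cells of $\tau$. The restriction of $M$ to canonical plays is therefore a model of $H'$, and $M'\subseteq M$.

In $M'$, too, each set $\{v:\mathsf{out}(\tau,v)\in M'\}$ is a union of cells of $\tau$. This follows by induction on the length of $\tau$. The set consists of the corresponding set for the parent of $\tau$, if there is one, and some cells of $\tau$, and each cell of the parent is a union of cells of $\tau$. Consequently, the $\Gamma$-invariant set $M''=\bigcup_{\gamma\in\Gamma}\gamma M'$ agrees with $M'$ on canonical plays. Every rule of $H$ mentions only one play and possibly its parent, so it is the image of a rule about canonical plays. Thus $M''$ is a model of $H$, and $M\subseteq M''$. Since $\lambda$ is canonical, $M$ and $M'$ agree on $\mathsf{won}(\lambda)$.

For user-independent constraints, put two users in the same class when they are authorized for the same steps. Then $q\le2^k$, and $(k(q+k))^k\le2^{k^2}(2k)^k$. ∎

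If there are only $k^{O(1)}$ different authorization profiles, the bound becomes $2^{O(k\log k)}N^{O(1)}$. This has the same form as the bound for WSP in [6].

### 3.3 The Quadratic Exponent

The Exponential Time Hypothesis would once have been the natural basis for a lower bound, but recent preprints give subexponential algorithms for 3-SAT [3, 17]. We therefore reduce from general Boolean formulas, for which we know of no such algorithm.

**Theorem 3.5.** *Suppose CRCP can be decided in time $2^{o(k^2)}N^{O(1)}$ for user-independent constraints written as Boolean formulas over equalities $\theta(s)=\theta(s')$. Then, for every constant $c$, satisfiability of Boolean formulas with $m$ variables and size at most $m^c$ can be decided in time $2^{o(m)}$.*

*Proof.* A formula of size $z$ can be converted in polynomial time to an equivalent one of depth $O(\log z)$ [18]. After padding, the given formula $\varphi$ is a complete binary tree of depth $2d$, with $d=O(\log m)$. Its levels alternate between AND and OR, starting with AND. Let $w=\lceil\sqrt m\,\rceil$, and name the variables $x_{ij}$ with $1\le i,j\le w$. Each leaf is a literal "$x_{ij}=b$."

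The budget is $t=d$, and the policy is as follows.

1. The steps are linearly ordered. First come $\mathit{row}_1,\dots,\mathit{row}_w$. Then come $d$ stages, where stage $\ell$ consists of $a^0_\ell,a^1_\ell,g^0_\ell,g^1_\ell,o_\ell,o'_\ell$. Last come the steps $y_j^b$, for $1\le j\le w$ and $b\in\{0,1\}$.

2. For each $i$ and each $\alpha\in\{0,1\}^w$, there are $d+1$ users authorized exactly for $\mathit{row}_i$ and $y_1^{\alpha_1},\dots,y_w^{\alpha_w}$. Assigning one of them to $\mathit{row}_i$ sets $x_{ij}=\alpha_j$ for all $j$. Each stage has its own pool of $d+4$ users, authorized exactly for its six steps.

3. Stage $\ell$ *shows* the bit $b$ if $\theta(g_\ell^b)=\theta(a_\ell^b)$. Let $c_\ell=0$ if $\theta(o_\ell)=\theta(o'_\ell)$, and $c_\ell=1$ otherwise. There is one constraint, with scope $S$. It requires one of the following:
   - (i) Some stage shows both bits.
   - (ii) Each stage $\ell$ shows exactly one bit $b_\ell$, and $\theta(y_j^b)=\theta(\mathit{row}_i)$, where "$x_{ij}=b$" is the leaf at the end of the path $b_1c_1\cdots b_dc_d$.

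The constraint is a formula over equalities of size $m^{O(1)}$. We have $k=3w+6d=O(\sqrt m)$ and $N=2^{O(\sqrt m)}$. It suffices to prove that the policy is resilient exactly when $\varphi$ is satisfiable.

Suppose $\varphi$ is unsatisfiable. Player 2 waits until the rows are assigned, and then follows a path of false nodes. In stage $\ell$, it chooses a false child $b$ of the current AND node. It removes $\theta(a_\ell^{1-b})$ just before $g_\ell^0$ is assigned, so the stage cannot show $1-b$. Both children of the resulting OR node are false, whatever $c_\ell$ is. Thus (i) fails, and (ii) can only refer to a false leaf "$x_{ij}=b$." The user of $\mathit{row}_i$ is not authorized for $y_j^b$, so (ii) fails too.

Suppose $\varphi$ is satisfiable. Player 1 follows these instructions.

- Encode a satisfying assignment in the rows.
- In stage $\ell$, assign distinct users to $a^0_\ell$ and $a^1_\ell$. Reuse them for $g_\ell^0$ and $g_\ell^1$ whenever they are still available.
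- Assign a user other than these two to $o_\ell$. Assign $o'_\ell$ so that $c_\ell$ selects a true child.
- Assign the appropriate row user to the step $y_j^b$ named by the leaf.

Whenever no instruction can be followed, Player 1 assigns any authorized available user. One always exists.

If some stage shows both bits, Player 1 wins. Otherwise, Player 2 has removed the user of an $a$-step in each of the $d$ stages, and this accounts for its entire budget. Hence each stage shows exactly one bit, and neither a row user nor the user of any $o_\ell$ is ever removed. The last two instructions can therefore be followed. The path stays on true nodes, and (ii) holds. ∎

## 4 SAT Encoding of Decremental Resiliency

Lemma 3.2 describes how Player 2 wins. We now describe how Player 1 wins. In each round, Player 1 will consult a list prepared in advance, and call the first available user on it.

Let $t$ be an integer. An **index** is a sequence $a$ of at most $k$ nonnegative integers whose sum $\|a\|$ is at most $t$. Its entries record how many users were passed over in each round. We write $a{\cdot}c$ for $a$ extended by $c$.

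Suppose each nonempty index $a$ is labelled with a move $(s_a,u_a)$. For the empty index, let $\tau_a=\lambda$ and $V_a=\emptyset$. Then define
$$\tau_{a\cdot c}=\tau_a\cdot(s_{a\cdot c},u_{a\cdot c}),\qquad V_{a\cdot c}=V_a\cup\{u_{a\cdot j}:0\le j<c\}.$$
Thus $\tau_a$ is the sequence of moves made, and $V_a$ is the set of users passed over.

**Definition 4.1.** The labelling is a **roster** for $(W,t)$ if, for every nonempty index $a$, the sequence $\tau_a$ is a play and $u_a\notin V_a$.

In a roster, $|V_a|=\|a\|$ by induction, and distinct indices have distinct plays. For an index $a$ of length less than $k$, put
$$K_a=V_a\cup\{u_{a\cdot c}:0\le c\le t-\|a\|\}.$$
This set has exactly $t+1$ members.

Player 1 **follows** the roster by starting at the empty index. At index $a$, Player 1 finds the least $c\le t-\|a\|$ for which $u_{a\cdot c}$ is available, makes the move that labels $a{\cdot}c$, and proceeds to that index.

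**Lemma 4.2.** *Suppose the set of unavailable users only grows, with no bound on its size. When following a roster, Player 1 can get stuck at an index $a$ only if every member of $K_a$ is unavailable.*

*Proof.* Each member of $V_a$ was unavailable when it was passed over, and so still is. If Player 1 is stuck at $a$, then each $u_{a\cdot c}$ is unavailable as well. ∎

**Theorem 4.3.** *$W$ is resilient for an integer $t$ if and only if $(W,t)$ has a roster. Consequently, one can construct in time $\binom{t+k}{k}N^{O(1)}$ a formula that is satisfiable if and only if $W$ is resilient for $t$.*

*Proof.* Following a roster wins by Lemma 4.2, because $|K_a|=t+1$.

Conversely, fix a deterministic winning strategy of Player 1. Label the indices in lexicographic order, with prefixes first. When $a=(a_1,\dots,a_i)$ is reached, the sets
$$V_{(a_1)}\subseteq V_{(a_1,a_2)}\subseteq\dots\subseteq V_a$$
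are already defined, and each has size at most $\|a\|\le t$. They are therefore legal values of $\Delta$ in rounds $1,\dots,i$. Label $a$ with the reply of the strategy in round $i$ when Player 2 plays these sets. Its earlier replies are the labels of the proper prefixes of $a$. Since the strategy wins, the reply exists, $\tau_a$ is a play, and $u_a\notin V_a$.

For the formula, encode each label in binary. There are $\binom{t+k}{k}$ indices of length $k$, and at most $k\binom{t+k}{k}$ nonempty indices in all. The condition of Definition 4.1 for one index takes at most $k$ validity tests and $t$ comparisons of users. It is thus checked by a circuit of size $N^{O(1)}$. Convert these circuits to CNF and take their conjunction. ∎

## 5 Approximate Resiliency

### 5.1 Problem Definition

A budget such as 5% of the staff is itself an estimate. It is natural to let the analysis have some slack in it.

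> **Problem:** Gap-CRCP
>
> **Instance:** A policy $W$, an integer $0\le t<n$, and a rational $0<\varepsilon\le1/2$.
>
> **Task:** Answer yes if $W$ is resilient for $t$. Answer no if $W$ is not resilient for $(1-\varepsilon)t$. In the remaining case, either answer is allowed.

The slack concerns only the budget. Every constraint must still be satisfied exactly.

**Theorem 5.1.** *For arbitrary constraints, the following hold with error probability at most $1/100$.*

*(a) Let $t\ge1$ and $\rho=n/t$. Gap-CRCP can be solved by examining only a random sample of*
$$O\big(\varepsilon^{-2}k\rho\log(k\rho/\varepsilon)\big)$$
*users. Once the sample is drawn, the algorithm performs $(k\rho/\varepsilon)^{O(k)}$ validity tests and other operations.*

*(b) For every $t$, Gap-CRCP has a randomized many-one reduction to SAT that runs in time $(k/\varepsilon)^{O(k)}N^{O(1)}$.*

A power of $\rho$ with exponent linear in $k$ is unavoidable in (a), for algorithms that see the constraints only through validity tests. To see this, form $g=\lfloor n/(t+1)\rfloor$ disjoint groups of $t+1$ users. Let a constraint with scope $S$ either reject every plan, or accept exactly the plans that staff each step from one secretly chosen group. The policy is unsatisfiable in the first case and resilient for $t$ in the second. A validity test examines at most one of the $g^k$ possible secrets, so $\Omega(g^k)$ tests are needed, even with randomization.

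Theorem 5.1 is proved in §5.2 and §5.3.

### 5.2 Resiliency of a Random Sample

For $R\subseteq U$, let $W[R]$ be the policy restricted to the users in $R$. Its plays are the plays of $W$ whose users all lie in $R$. We say that these plays **survive**.

**Theorem 5.2.** *Let $t>0$, $0<\varepsilon\le1$ and $0<p\le1$ be real numbers, with $\mu=pt\ge2k/\varepsilon$. Let $R$ contain each user independently with probability $p$, and put*
$$\eta=\big(k(pn+k)\big)^k\,e^{-\varepsilon^2\mu/12}.$$

*(a) If $W$ is resilient for $t$, then with probability at least $1-\eta$, $W[R]$ is resilient for $(1-\varepsilon)\mu$.*

*(b) If $W$ is not resilient for $t$, then with probability at least $1-\eta$, $W[R]$ is not resilient for $(1+\varepsilon)\mu$.*

Both players in $W[R]$ know the sample, and there are far too many strikes for a union bound over them. The proof instead attaches one fixed set of users to each play, and takes a union bound over the surviving plays. For Player 1, it is the roster that makes this possible.

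*Proof.* Let $B=k(pn+k)$. A play with $j$ distinct users survives with probability $p^j$. To extend it, one chooses among at most $k$ steps, and then either one of at most $k$ earlier users or one of at most $n$ new users. A new user multiplies the survival probability by $p$. Hence
$$\sum_{\tau\text{ incomplete}}\Pr[\tau\text{ survives}]\;\le\;\sum_{i=0}^{k-1}B^i\;\le\;B^k.\tag{1}$$

We use the Chernoff bounds for a binomial variable $Z$. If $\mathbb EZ\ge\mu$, then $\Pr[Z\le(1-\varepsilon)\mu]\le e^{-\varepsilon^2\mu/2}$. If $\mathbb EZ\le\mu$, then $\Pr[Z\ge(1+\varepsilon/2)\mu]\le e^{-\varepsilon^2\mu/12}$.

(a) Before drawing $R$, fix a roster for $(W,\lfloor t\rfloor)$. Let $a$ be an index of length less than $k$. Then $|K_a|=\lfloor t\rfloor+1>t$. Conditioning on the survival of $\tau_a$ places some users in $R$ and leaves the others independent, so it can only increase $|K_a\cap R|$. Therefore
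$$\Pr\big[\,|K_a\cap R|\le(1-\varepsilon)\mu\ \big|\ \tau_a\text{ survives}\,\big]\le e^{-\varepsilon^2\mu/2}.$$
Distinct indices have distinct plays. By (1), with probability at least $1-\eta$, every surviving incomplete $\tau_a$ has $|K_a\cap R|>(1-\varepsilon)\mu$.

Suppose this happens. In $W[R]$, let Player 1 follow the roster, treating the users outside $R$ as unavailable from the start. Every play reached survives. By Lemma 4.2, Player 1 gets stuck at $a$ only if Player 2 has removed all of $K_a\cap R$. This exceeds the budget $(1-\varepsilon)\mu$.

(b) Before drawing $R$, fix a deterministic winning strategy of Player 2 in $W$. For each play $\tau$ reachable against it, let $D_\tau$ be the set of removed users after its response to $\tau$. Such a play is incomplete, and $|D_\tau|\le t$. Conditioned on the survival of $\tau$, we have $|D_\tau\cap R|\le k+Z$, where $Z$ counts the sampled members of $D_\tau$ that do not appear in $\tau$. The variable $Z$ is binomial with mean at most $\mu$, and $k\le\varepsilon\mu/2$. Therefore
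$$\Pr\big[\,|D_\tau\cap R|>(1+\varepsilon)\mu\ \big|\ \tau\text{ survives}\,\big]\le e^{-\varepsilon^2\mu/12}.$$
By (1), with probability at least $1-\eta$, every surviving reachable $\tau$ has $|D_\tau\cap R|\le(1+\varepsilon)\mu$.

Suppose this happens. In $W[R]$, let Player 2 respond to $\tau$ with $\Delta=D_\tau\cap R$. These sets grow along a play and respect the budget. Any reply of Player 1 uses a member of $R\setminus D_\tau$, so it leads to another surviving reachable play. No such play is complete. ∎

### 5.3 Proof of Theorem 5.1

If $t=0$, part (b) follows directly from Theorem 4.3. So assume $t\ge1$, and put
$$\rho=n/t,\qquad L=\lceil\log_2(k\rho/\varepsilon)\rceil,\qquad\mu_0=2000\,kL/\varepsilon^2.$$

**Reducing the budget.** We construct an instance $(W[R],t')$ of CRCP with $t'<2\mu_0$. With probability at least $99/100$, it satisfies $|R|\le4\rho\mu_0$, and its answer is a correct answer to Gap-CRCP.

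If $t<2\mu_0$, take $R=U$ and $t'=t$. Otherwise, let $p$ be the power of $1/2$ with $\mu_0\le pt<2\mu_0$. Sample $R$ at rate $p$, and take $t'=\lfloor(1-\varepsilon/2)pt\rfloor$.

If $W$ is resilient for $t$, apply Theorem 5.2(a) with accuracy $\varepsilon/2$. It shows that $W[R]$ is resilient for $t'$, except with probability $\eta$. If $W$ is not resilient for $(1-\varepsilon)t$, apply Theorem 5.2(b) to that budget, again with accuracy $\varepsilon/2$. Since $(1+\varepsilon/2)(1-\varepsilon)\le1-\varepsilon/2$, it shows that $W[R]$ is not resilient for $t'$, except with probability $\eta$.

In both applications $\mu\ge\mu_0/2\ge4k/\varepsilon$, so the hypothesis of the theorem holds. Moreover, $(\varepsilon/2)^2\mu/12\ge20kL$, and
$$k(pn+k)\le3k\rho\mu_0=6000\,L\,k^2\rho/\varepsilon^2\le6000\cdot8^L.$$
Hence $\eta\le(6000\cdot8^Le^{-20L})^k<10^{-3}$. Finally, $|R|\le2pn<4\rho\mu_0$, except with probability at most $e^{-pn/3}<10^{-3}$.

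**Part (a).** If $|R|>4\rho\mu_0$, answer arbitrarily. Otherwise, run the algorithm of Theorem 3.1 on $(W[R],t')$. Its cost is $O(k!\,(4\rho\mu_0)^k)=(k\rho/\varepsilon)^{O(k)}$.

**Part (b).** Output the formula of Theorem 4.3 for $(W[R],t')$, or an unsatisfiable formula if $t'\ge|R|$. Since $t'<4000\,kL/\varepsilon^2$,
$$\binom{t'+k}{k}\le\big(e(1+t'/k)\big)^k=\big(O(1/\varepsilon^2)\big)^k\,L^k.$$
Also, $L^k\le k!\,e^L\le k!\,(2kn/\varepsilon)^2$. The running time is therefore $(k/\varepsilon)^{O(k)}N^{O(1)}$. ∎

### 5.4 Dynamic Resiliency

In the dynamic game, Player 2 chooses a fresh set $\Delta$ of size at most $t$ in every round.

**Corollary 5.3.** *Theorems 3.1, 3.4, 5.1 and 5.2 also hold for dynamic resiliency.*

*Proof.* Delete rule (H3), whose only purpose is to make the removed sets grow. For rosters, bound each entry of an index by $t$, instead of bounding the sum. Put $V_{a\cdot c}=\{u_{a\cdot j}:j<c\}$ and $K_a=\{u_{a\cdot c}:c\le t\}$. Lemma 4.2 then holds without any growth assumption. The remaining arguments are unchanged, except that the removed sets need not be nested. The factor $\binom{t'+k}{k}$ becomes $(t'+1)^k=(O(kL/\varepsilon^2))^k$, which is still $(k/\varepsilon)^{O(k)}N^{O(1)}$. ∎

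## 6 Static and One-shot Resiliency

### 6.1 Hardness for a Fixed Number of Steps

By Theorem 3.1, $r$-shot resiliency with a fixed number $k$ of steps is in P when $r\ge k$. A single missing strike changes this. Define Gap-SRCP and Gap-ORCP in the same way as Gap-CRCP.

**Theorem 6.1.** *(a) For all fixed $1\le r<k$, deciding $r$-shot resiliency of policies with $k$ steps is coNP-hard.*

*(b) For some constant $\varepsilon>0$, Gap-SRCP and Gap-ORCP are coNP-hard, even with two steps, one type-1 entailment constraint, and $t\ge n/5$.*

*Proof.* Let $G=(V,E)$ be a graph whose smallest vertex cover has size $\nu$. The users are the vertices of $G$, a pool $P$ of $|V|+r$ further users, and one user $z_\sigma$ for each sequence $\sigma$ over $P$ of length less than $r$. The $k$ steps are linearly ordered, and everyone is authorized for every step. One constraint, with scope $S$, permits exactly the following sequences of users, in which every $p_j$ belongs to $P$:

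1. $(p_1,\dots,p_{r-1},v,w,p_{r+2},\dots,p_k)$, where $vw\in E$;
2. $(p_1,\dots,p_{i-1},z_{p_1\cdots p_{i-1}},p_{i+1},\dots,p_k)$, where $1\le i\le r$.

For fixed $k$, this policy has polynomial size. We claim that it is $r$-shot resilient for $t$ exactly when $t<\nu+r$. Part (a) follows from the claim.

Suppose $t\ge\nu+r$. Player 2 removes a smallest vertex cover in round 1. In each round $i\le r$, it also removes $z_{p_1\cdots p_{i-1}}$, provided that the users assigned so far are $p_1,\dots,p_{i-1}\in P$. This takes at most $r$ strikes and blocks every permitted sequence.

Suppose $t<\nu+r$, so that $|P|>t$. In round $i\le r$, Player 1 takes $z_{p_1\cdots p_{i-1}}$ if it is available, and then finishes with users from $P$. If it is unavailable and $i<r$, Player 1 chooses $p_i$ so that both $p_i$ and $z_{p_1\cdots p_i}$ are available. This is possible because there are $|P|>t$ disjoint pairs of this form.

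To deny all these opportunities, Player 2 must strike in each of the rounds $1,\dots,r$, and remove $r$ of the users $z_\sigma$. It then has no strike left, and has removed at most $t-r<\nu$ vertices. Some edge is intact, and Player 1 completes a sequence of the first kind. This proves the claim.

For (b), take $r=1$ and $k=2$. The constraint is then binary, and $n=2|V|+2$. The winning strategy of Player 2 above strikes only in round 1. So the policy is statically resilient, as well as one-shot resilient, exactly when $t<\nu+1$.

There is a constant $\delta>0$ such that, given a cubic graph and an integer $c$, it is NP-hard to distinguish $\nu\le(1-\delta)c$ from $\nu\ge c$ [1, 5]. Cubic graphs have $\nu\ge|V|/2$, so we may assume $|V|/2\le c\le|V|$. By taking disjoint copies, we may assume $c\ge2/\delta$. Put $t=c$ and $\varepsilon=\delta/2$. If $\nu\ge c$, the policy is resilient for $t$. If $\nu\le(1-\delta)c$, then $\nu+1\le(1-\varepsilon)t$, so it is not resilient for $(1-\varepsilon)t$. Finally, $t\ge|V|/2\ge n/5$, because $|V|\ge4$. ∎

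For $k=2$, an FPT algorithm runs in polynomial time. Hence SRCP and ORCP have no FPT many-one reduction to SAT unless NP = coNP. Slack and randomization do not help. For either problem, an analogue of Theorem 5.1(a) would give $\mathrm{NP}\subseteq\mathrm{BPP}$. An analogue of Theorem 5.1(b) would give $\mathrm{coNP}\subseteq\mathrm{AM}$, and so collapse the polynomial hierarchy.

### 6.2 Turing Reductions to SAT

Theorem 6.1 says nothing about algorithms that may call a SAT solver repeatedly, or negate its answer. The next theorem deals with these.

**Theorem 6.2.** *With parameter $k$, the complements of SRCP, ORCP and CRCP are A[2]-hard, even with only type-1 entailment constraints. If any of the three problems has an FPT Turing reduction to SAT, then so does every problem in A[2].*

*Proof.* The following problem is A[2]-complete under FPT reductions [10, Chapter 8].

> **Problem:** Clique-Dominating-Set
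>
> **Instance:** A graph $G=(V,E)$ and positive integers $h,\ell\le|V|$. The parameter is $h+\ell$.
>
> **Question:** Is there a set of $h$ vertices such that every clique of size $\ell$ contains a vertex adjacent to one of them?

We adapt a device from Fong's $\Sigma_3^p$-hardness proof [11]: a pool of users that must be used in sorted order. Let $t=h|V|-h$.

1. The steps are $x_1\prec\dots\prec x_h\prec y_1\prec\dots\prec y_\ell$.
2. The users authorized for the $x$-steps form the set $Q=\{1,\dots,h\}\times V$, ordered lexicographically. The user $(i,v)$ represents $v$. For the $y$-steps, each vertex is represented by $t+1$ further users.
3. The constraints require that $\theta(x_1)<\dots<\theta(x_h)$, that the vertices represented at the $y$-steps be pairwise adjacent, and that none of them be adjacent to a vertex represented at an $x$-step.

The construction takes polynomial time, and $k=h+\ell$.

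Suppose $\{v_1,\dots,v_h\}$ is a solution. In round 1, Player 2 removes all of $Q$ except $(1,v_1),\dots,(h,v_h)$. These users must then be assigned to the $x$-steps, and no clique is left for the $y$-steps. The policy is not even statically resilient.

Suppose there is no solution. For each $x$-step, Player 1 takes the least member of $Q$ that has been neither used nor removed. One exists because $|Q|=t+h$. The chosen users increase, because the set of candidates only shrinks. They represent at most $h$ vertices, so some clique of size $\ell$ has no vertex adjacent to any of them. Player 1 assigns this clique to the $y$-steps, using available copies. The policy is decrementally resilient, and hence also one-shot and statically resilient.

The last assertion holds because the class of problems with FPT Turing reductions to SAT is closed under complement and under FPT reductions. ∎

## 7 Related Work

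Workflow resiliency is due to Wang and Li [19], who also introduced $k$ as a parameter for WSP. Cohen *et al.* [6] proved that WSP is FPT for user-independent constraints. The closest algorithmic result to ours is the extension to resiliency by Crampton *et al.* [7], with parameter $k+t$. We know of no earlier polynomial bound for decremental resiliency with fixed $k$, arbitrary constraints and unbounded $t$.

Fong [11] posed both questions studied here. His proof that ORCP lies in $\Sigma_3^p$ represents a strategy of Player 1 by one intended play, from which Player 1 departs after the strike. A roster develops this idea for an adversary who strikes repeatedly.

Zavatteri and Viganò [21] decide the three notions of Wang and Li by controller synthesis. Zavatteri, Rizzi and Villa [20] study $(J,K)$-resiliency in a more general model of constraint networks. Mace *et al.* [15] treat the availability of users as random. In our sampling theorem the adversary remains worst-case, and only the algorithm is random.

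Crampton, Gutin, Koutecký and Watrigant [8] study a static resiliency problem for teams of users. They prove it FPT in the number of resources, with no bound on the budget, by parametric integer programming. They also prove it coNP-hard for bounded team size, by a reduction from Hitting Set. The use of vertex covers in Theorem 6.1 is in the same spirit. Their problem has no removals during execution.

Several of our tools are classical. The evaluation of Horn programs follows Dowling and Gallier [9]. The branching of a roster resembles Monien's search trees for representative sets [16], and $\binom{t+k}{k}$ is also the bound in Bollobás's set-pair theorem [4]. Estimating a dense optimization problem from a random subinstance is familiar from property testing [2, 12]. Thinning a large set at random, so that its size has a short certificate, is the idea of the Goldwasser–Sipser protocol [13].

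## 8 Conclusion and Future Work

A lower classical complexity class does not make a notion of resiliency easier for workflows with few steps. For fixed $k$, decremental resiliency is in P, while static and one-shot resiliency are coNP-hard already for $k=2$. Decremental resiliency is FPT in $k$ for user-independent constraints. With slack in the budget and bounded error, it reduces to SAT in FPT time for arbitrary constraints, and it can be decided from a sample of bounded size when the budget is a fixed fraction of the users.

The following questions remain.

1. The results are theoretical, and the constants in §5.3 are large. How small a sample suffices for realistic policies, and how well do solvers handle the roster formulas?

2. Can the reduction of Theorem 5.1(b) be made deterministic?

3. Theorem 6.2 concerns exact budgets. Do Gap-SRCP and Gap-ORCP have FPT Turing reductions to SAT for every fixed $\varepsilon$?

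4. Theorem 3.5 uses one elaborate constraint. Can the exponent $k^2$ be lowered when there are only separation-of-duty constraints?

## References

[1] P. Alimonti and V. Kann. Some APX-completeness results for cubic graphs. *Theoretical Computer Science* 237, 2000.

[2] N. Alon, W. Fernandez de la Vega, R. Kannan, and M. Karpinski. Random sampling and approximation of MAX-CSPs. *Journal of Computer and System Sciences* 67, 2003.

[3] Anthropic. A $2^{o(n)}$ time algorithm for 3-SAT. Preprint, Hexagon:2610.00577, October 2026.

[4] B. Bollobás. On generalized graphs. *Acta Mathematica Academiae Scientiarum Hungaricae* 16, 1965.

[5] M. Chlebík and J. Chlebíková. Complexity of approximating bounded variants of optimization problems. *Theoretical Computer Science* 354, 2006.

[6] D. Cohen, J. Crampton, A. Gagarin, G. Gutin, and M. Jones. Iterative plan construction for the workflow satisfiability problem. *Journal of Artificial Intelligence Research* 51, 2014.

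[7] J. Crampton, G. Gutin, D. Karapetyan, and R. Watrigant. The bi-objective workflow satisfiability problem and workflow resiliency. *Journal of Computer Security* 25, 2017. arXiv:1512.07019.

[8] J. Crampton, G. Gutin, M. Koutecký, and R. Watrigant. Parameterized resiliency problems. *Theoretical Computer Science* 795, 2019. arXiv:1605.08738.

[9] W. F. Dowling and J. H. Gallier. Linear-time algorithms for testing the satisfiability of propositional Horn formulae. *Journal of Logic Programming* 1, 1984.

[10] J. Flum and M. Grohe. *Parameterized Complexity Theory*. Springer, 2006.

[11] P. W. L. Fong. Results in workflow resiliency: Complexity, new formulation, and ASP encoding. arXiv:1809.10106, 2018.

[12] O. Goldreich, S. Goldwasser, and D. Ron. Property testing and its connection to learning and approximation. *Journal of the ACM* 45, 1998.

[13] S. Goldwasser and M. Sipser. Private coins versus public coins in interactive proof systems. In *STOC*, 1986.

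[14] R. de Haan and S. Szeider. Parameterized complexity classes beyond para-NP. *Journal of Computer and System Sciences* 87, 2017.

[15] J. C. Mace, C. Morisset, and A. van Moorsel. Quantitative workflow resiliency. In *ESORICS*, 2014.

[16] B. Monien. How to find long paths efficiently. *Annals of Discrete Mathematics* 25, 1985.

[17] OpenAI. The Exponential Time Hypothesis is false. Preprint, github.com/openai/math, October 2026.

[18] P. M. Spira. On time-hardware complexity tradeoffs for Boolean functions. In *Fourth Hawaii International Conference on System Sciences*, 1971.

[19] Q. Wang and N. Li. Satisfiability and resiliency in workflow authorization systems. *ACM Transactions on Information and System Security* 13, 2010.

[20] M. Zavatteri, R. Rizzi, and T. Villa. Dynamic controllability and (J,K)-resiliency in generalized constraint networks with uncertainty. In *ICAPS*, 2020.

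[21] M. Zavatteri and L. Viganò. Last man standing: Static, decremental and dynamic resiliency via controller synthesis. *Journal of Computer Security* 27, 2019.
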